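\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.15in]{geometry}

\newcommand{\relu}[1]{\big[#1\big]_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Over-parameterization Threshold\\ for Training ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting $N$ data points exactly by a ReLU network is known to be NP-hard when the first layer has two nodes, and easy when it has $N$ nodes. We show that the change happens at $N/2$. For every fixed $\eps>0$, training with $k\ge(1/2+\eps)N$ nodes takes deterministic polynomial time, in any dimension and with no assumption on the data. For every fixed $\delta>0$, it is strongly NP-hard throughout the range $2\le k\le N/2-N^{\delta}$. The algorithm comes from a structure theorem: above the threshold, a large data set can be fitted if and only if its restriction to every line can be fitted.
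\end{abstract}

\noindent\textbf{Keywords:} ReLU network, over-parameterization, NP-hardness, interpolation, line arrangement

\section{Introduction}

Consider a network with $k$ ReLU nodes in its first layer, all feeding one ReLU output node. It computes
\[
F(x)=\Big[w_0+\sum_{j=1}^k w_j\relu{a_j(x)}\Big]_+ ,
\]
where $[t]_+=\max(t,0)$ and the $a_j:\R^d\to\R$ are affine. Given $N$ labelled points, the training problem asks for weights that reproduce every label.

Boob, Dey and Lan \cite{BDL} proved that this problem is NP-hard for $k=2$ and solvable in polynomial time for $k=N$. They asked what happens for $2<k<N$, that is, how much over-parameterization it takes to make training tractable. We answer this question up to a lower-order term.

\paragraph{Hardness of training}
NP-hardness for threshold networks with three nodes goes back to Blum and Rivest \cite{BR}. For weighted sums of ReLUs without biases, Goel et al.\ \cite{GKMR} proved that exact fitting is NP-hard for every constant $k\ge2$, and for slowly growing $k$. Froese and Hertrich \cite{FH} proved NP-hardness in dimension two when $k$ is part of the input. With two outputs, training is $\exists\R$-complete \cite{BHJMW}. These results do not identify a width at which hardness ends.

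\paragraph{Related literature}
Polynomial algorithms are known when the dimension and the network size are fixed \cite{ABMM,BDL}. For wide networks, the exact algorithms that we know of work by showing that \emph{all} labels can be fitted. About $N$ nodes do this on any data \cite{ZBHRV}, and about $N$ are needed on collinear data \cite{DHP}. For points in general position, Baum's construction \cite{Baum} was adapted by Bubeck et al.\ \cite{BELM} to give $4\lceil N/d\rceil$ ReLU nodes. Matena and Raffel \cite{MR} reduced this to $2\lceil N/(d+1)\rceil$.

Two difficulties separate these results from a threshold at $N/2$. In the plane they need $2N/3$ nodes, even in general position. Also, without general position there are both Yes and No instances for $k$ almost as large as $N$. An algorithm must then decide the question exactly, and it cannot afford a single spare node.

\paragraph{Main Contributions}
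\begin{itemize}
\item Polynomial time above $N/2$: training is in P when $k\ge(1/2+\eps)N$ (Theorem \ref{thm:easy}).
\item NP-hardness below $N/2$: training is strongly NP-hard for every width from $2$ to $N/2-N^\delta$ (Theorem \ref{thm:hard}).
\item Structure: above the threshold, the only obstruction to a fit is a line on which the labels need more than $k$ breakpoints (Theorem \ref{thm:structure}).
\end{itemize}

\section{Notation and Definitions}

A \emph{$k$-node sum} is a function $f(x)=w_0+\sum_{j=1}^k w_j[a_j(x)]_+$. Coefficients may be zero. As in \cite{BDL}, a \emph{$k$-ReLU NN} is a function $F=[f]_+$ with $f$ a $k$-node sum. A function on a finite set is called a $k$-node sum if it is the restriction of one. Piecewise linear functions are always continuous.

\begin{definition}[Training problem]
The input is an integer $k$, distinct rational points $x^1,\dots,x^N\in\R^d$ and rational labels $y^1,\dots,y^N$. Decide whether some $k$-ReLU NN satisfies $F(x^i)=y^i$ for all $i$, and if so, find its weights.
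\end{definition}

\begin{observation}\label{obs:basic}
Every function on $n$ points is an $n$-node sum. If it is nonzero at only one point, it is a $3$-node sum.
\end{observation}

To see this, map the points injectively to $\R$ by a linear function, and use the polygonal interpolant or a narrow hat function. The next observation is the standard device behind \cite{BELM,MR}.

\begin{observation}\label{obs:large}
Let $h,\ell$ be functions on a finite set, and suppose that $h$ has no zero. For all large $\Lambda$,
\[
\relu{\Lambda h+\ell}=\Lambda[h]_++\ell\cdot\one[h>0].
\]
\end{observation}

\section{Main Results}

\begin{theorem}\label{thm:easy}
For every fixed $\eps>0$, the training problem restricted to $k\ge(1/2+\eps)N$ has a deterministic polynomial-time algorithm. The dimension $d$ is part of the input.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\delta>0$ and a polynomial-time computable integer function $k(N)$ with $2\le k(N)\le N/2-N^\delta$ for all large $N$. The training problem restricted to $k=k(N)$ is strongly NP-hard.
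\end{theorem}

\begin{corollary}
For a fixed rational $\alpha>0$, training with $\lfloor\alpha N\rfloor$ nodes is NP-hard if $\alpha<1/2$ and is in P if $\alpha>1/2$.
\end{corollary}

These statements also hold, with the same proofs, when the output node is affine. Theorem \ref{thm:easy} is a consequence of the following description of the values that a wide network can take.

\begin{theorem}\label{thm:structure}
For every $\eps>0$ there is $N_0$ with the following property. Let $X\subset\R^d$ have $N\ge N_0$ points, let $k\ge(1/2+\eps)N$, and let $v:X\to\R$. Then $v$ is a $k$-node sum if and only if, for every line $H$, some piecewise linear function on $H$ with at most $k$ breakpoints agrees with $v$ on $X\cap H$. For rational data the sum can be found in polynomial time.
\end{theorem}

In particular, if no $k$ points are collinear, then all values can be fitted.

The proof projects the data to the plane and arranges for almost every node to take care of two points. There are two cases. If no line contains a clear majority of the points, we use grids in the dual line arrangement. A grid is useful only if no other dual line crosses it, so we give up a few points to clear many grids at once. If one line contains a clear majority, the labels on it may already need all $k$ nodes. We show that these nodes retain about $2k-M$ directions of freedom, where $M$ is the number of points on the line. Almost all of these directions can be spent on one further point each.

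Section \ref{sec:easy} proves Theorems \ref{thm:structure} and \ref{thm:easy}, and Section \ref{sec:hard} proves Theorem \ref{thm:hard}.

\section{Training is Easy above $N/2$}\label{sec:easy}

\subsection{Reduction to two planar statements}

The two cases are covered by the next propositions, which are proved in Sections \ref{sec:grids} and \ref{sec:line}. Both are constructive. Their running time is analysed in Appendix \ref{app:time}.

\begin{proposition}\label{prop:spread}
For every $\delta>0$ there is $N_1$ with the following property. Let $Y\subset\R^2$ have at least $N_1$ points, with distinct first coordinates and at most $2|Y|/3$ on any line. Then there is a nonempty $D\subseteq Y$ with $|D|\le N_1$ such that every function on $Y$ that vanishes outside $D$ is a sum of at most $(1/2+\delta)|D|$ nodes.
\end{proposition}

\begin{proposition}\label{prop:line}
For every $\delta\in(0,1/2)$ there is $N_2$ with the following property. Let $Y\subset\R^2$ have $N\ge N_2$ points, of which $M$ lie on a line $H$, and let $\min(k,M)\ge(1/2+\delta)N$. If $v:Y\to\R$ can be interpolated on $Y\cap H$ with at most $k$ breakpoints, then $v$ is a $k$-node sum.
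\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
The condition is necessary, since a node has at most one breakpoint on any line.

For sufficiency, apply a linear map $\R^d\to\R^2$ whose first coordinate is injective on $X$ and which keeps non-collinear triples non-collinear. A sum that fits the image pulls back to one that fits $X$. So assume $X\subset\R^2$. We may also assume $\eps\le1/2$. Put $\delta=\eps/4$.

If some line contains at least $(1/2+\delta)N$ points, apply Proposition \ref{prop:line}. Otherwise start with $Y=X$ and repeatedly delete the set $D$ given by Proposition \ref{prop:spread}. Stop as soon as $|Y|<\delta N$, or some line contains $M\ge(1/2+\delta)|Y|$ points of $Y$. In the first case fit $Y$ with $|Y|$ nodes. In the second case $M\le(1/2+\delta)|Y|+N_1$, and Proposition \ref{prop:line} fits $Y$ with $M$ nodes.

Now restore the sets $D$ in reverse order. Each time, correct the values on $D$ without changing those already fitted. The total number of nodes is at most $(1/2+2\delta)N+N_1\le k$.
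\end{proof}

Because of the output ReLU, a zero label is an inequality. On a line this is handled by the following lemma, proved in Appendix \ref{app:zero}.

\begin{lemma}\label{lem:zero}
Given rational $t_1<\dots<t_M$ and $y_1,\dots,y_M\ge0$, one can find in polynomial time a piecewise linear $f$ with the fewest breakpoints subject to $[f(t_i)]_+=y_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
If a label is negative, answer No. If $k\ge N$, use Observation \ref{obs:basic}. If $N<N_0$, enumerate the signs of the $w_j$ and the activation patterns, and solve a linear program for each choice.

In the remaining case, let $H$ be a line with the most data points and apply Lemma \ref{lem:zero} on $H$. If the resulting $f$ has more than $k$ breakpoints, answer No. Otherwise let $v=f$ on $H$, and let $v$ be the label elsewhere. Every other line has at most $(N+1)/2$ data points, so it needs at most $k$ breakpoints. Theorem \ref{thm:structure} gives the weights.
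\end{proof}

\subsection{Data with no dominant line}\label{sec:grids}

Identify $(\alpha,\beta)\in\R^2$ with the affine function $g(x)=x_2-\alpha x_1-\beta$. A data point $x$ then becomes the line $\{g:g(x)=0\}$. In this subsection we regard $Y$ as a set of such dual lines. Their intersection points, called \emph{vertices}, correspond to the lines spanned by the data.

\begin{definition}[Grid]
A \emph{$p\times q$ grid} consists of lines $a_1,\dots,a_p$ and $b_1,\dots,b_q$ and a closed convex quadrilateral $R$, its \emph{frame}, with sides on $a_1,b_1,a_p,b_q$. Every $a_i$ meets every $b_j$ in $R$, and no two lines of the same family meet in $R$. Each family is numbered in the order in which it crosses $R$. The grid is \emph{empty} in a set of lines if no other line of that set meets $R$.
\end{definition}

\begin{lemma}\label{lem:gadget}
Suppose that $Y$ contains an empty $L\times L$ grid. Every function on $Y$ supported on the $2(L-2)$ points $a_i,b_i$ with $1<i<L$ is an $(L+1)$-node sum.
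\end{lemma}

\begin{proof}
Let $g_i$ be the vertex $a_i\cap b_i$, and let $h_i=g_i+g_{i+1}$. The open segment from $g_i$ to $g_{i+1}$ meets no line of $Y$. Hence $h_i$ has no zero on $Y$, and $[h_i]_+=[g_i]_++[g_{i+1}]_+$ on $Y$. Consequently
\[
[\Lambda g_1]_++\sum_{i=1}^{L-1}(-1)^i[\Lambda h_i]_++(-1)^L[\Lambda g_L]_+=0\qquad\text{on }Y.
\]
Replace $\Lambda h_i$ by $\Lambda h_i+(-1)^i\ell_i$, with $\ell_i$ affine. For large $\Lambda$ the sum becomes $\sum_i\ell_i\one[h_i>0]$. The signs of $h_{i-1}$ and $h_i$ differ exactly at $a_i$ and $b_i$. An affine multiple of $\one[h_i>0]-\one[h_{i-1}>0]$ therefore takes any two values at these points and vanishes on the rest of $Y$.
\end{proof}

We need three geometric lemmas, proved in Appendices \ref{app:cut}--\ref{app:colour}. Grids are dual to the mutually avoiding sets of \cite{AEGKKPS}, up to a projective map.

\begin{lemma}\label{lem:cut}
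For every $\gamma>0$ there is $\gamma'>0$ such that the following holds for all large $W$ and all $n$ large in terms of $W$. If an open convex set is met by at most $n$ lines and contains at least $\gamma n^2$ vertices, then it contains at least $\gamma'(n/W)^2$ disjoint open convex sets, each met by at most $W$ lines and containing at least $\gamma'W^2$ vertices.
\end{lemma}

\begin{lemma}\label{lem:grid}
Fix $\gamma>0$ and $p\ge2$. For all large $W$, an open convex set that is met by at most $W$ lines and contains at least $\gamma W^2$ vertices contains the frame of a $p\times p$ grid.
\end{lemma}

\begin{lemma}\label{lem:colour}
For every $L\ge2$ there is $p$ with the following property. Colour the lines that meet the frame $R$ of a $p\times p$ grid, so that no two lines of one colour meet in $R$. Then, for some set of colours, the lines of these colours contain an empty $L\times L$ grid with frame inside $R$.
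\end{lemma}

The plan is to find quadratically many grids, each crossed by a bounded number of other lines, and to delete a small random set of lines. This could fail if some lines usually occur together. We therefore first group such lines into classes, in the spirit of the delta-system method \cite{Furedi}.

\begin{proof}[Proof of Proposition \ref{prop:spread}]
Choose $L>2$ with $L+4\le(1/2+\delta)(2L-4)$. We will find a set $Z\subset Y$ and $t>|Z|$ grids of size $L\times L$ that share no lines and are empty in $Y\setminus Z$. All of these lines will come from a set of bounded size.

This suffices. Let $D$ consist of $Z$ and the $2t(L-2)$ inner lines of the grids. Fit $Y\setminus Z$ by Lemma \ref{lem:gadget}, and then correct each point of $Z$ with three nodes. This takes at most $t(L+4)\le(1/2+\delta)|D|$ nodes.

\emph{Step 1: many grids.}
Beck's theorem \cite{Beck} says that $m$ points, at most $m-s$ of which are collinear, span at least $cms$ lines, for an absolute $c>0$. So $Y$ has $\Omega(|Y|^2)$ vertices. For any large constant $n$, Lemma \ref{lem:cut} gives an open convex set that is met by at most $n$ lines and contains $\Omega(n^2)$ vertices. From now on we consider only these lines.

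Take $p$ from Lemma \ref{lem:colour}. Apply Lemma \ref{lem:cut} again, followed by Lemma \ref{lem:grid}. We obtain a family $\mathcal F_0$ of at least $c_0n^2$ disjoint frames of $p\times p$ grids, each met by at most $W$ lines. The constants $c_0$ and $W$ do not depend on $n$, which we choose last. A line that meets a frame crosses another line in it. So each line meets at most $n$ frames.

\emph{Step 2: classes.}
Define
\[
\Delta=2^W,\qquad \theta=\frac1{6W^2\Delta},\qquad \beta_i=\frac{\theta c_i}{16},\qquad \eta_i=\beta_i^W,\qquad c_{i+1}=\frac{c_i\eta_i}{4W\Delta}.
\]
At stage $i$ the lines are partitioned into classes of size at most $2^i$. We also have a family $\mathcal F_i\subseteq\mathcal F_0$ of at least $c_in^2$ frames, each meeting at most $W-i$ classes. At stage $0$ the classes are singletons.

Call a pair of classes \emph{heavy} if at least $\eta_in$ frames of $\mathcal F_i$ meet both. A class meets at most $\Delta n$ frames, so it lies in at most $W\Delta/\eta_i$ heavy pairs. The heavy pairs therefore split into at most $2W\Delta/\eta_i$ matchings. Suppose that at least half of the frames in $\mathcal F_i$ meet both classes of a heavy pair. Then one matching accounts for at least $c_{i+1}n^2$ frames. Keep those frames, merge the matched classes, and go to stage $i+1$.

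The process stops at some $i<W$. Discard the frames that meet both classes of a heavy pair. Also discard the at most $\Delta n$ frames in which two lines of one class meet. For large $n$, the remaining family $\mathcal F$ has at least $c_in^2/4$ members.

\emph{Step 3: deletion.}
Apply Lemma \ref{lem:colour} to each $R\in\mathcal F$, with the classes as colours. Among the classes that meet $R$, let $U_R$ be the chosen ones and $V_R$ the others. Put each class into $Z$ independently with probability $\beta_i$. Say that $R$ \emph{survives} if $Z$ contains all classes of $V_R$ and none of $U_R$. This has probability $\pi_R\ge\eta_i$, and it makes the $L\times L$ grid in $R$ empty in $Y\setminus Z$.

Select each survivor independently with probability $\theta/(n\pi_R)$, which is at most $1$ for large $n$. The expected number of selected frames is $\theta|\mathcal F|/n$.

Frames $R,R'$ \emph{conflict} if $U_R\cap U_{R'}\ne\emptyset$. Fix $R$. At most $W\Delta n$ conflicting frames share exactly one class with $R$. For each of them, both frames survive with probability $\pi_R\pi_{R'}/(1-\beta_i)\le2\pi_R\pi_{R'}$. At most $W^2\eta_in$ frames share two or more classes with $R$. For each of these, both survive with probability at most $\pi_R\le\pi_R\pi_{R'}/\eta_i$. So the expected number of selected conflicting pairs is at most
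\[
|\mathcal F|\,(\theta/n)^2\,(2W\Delta n+W^2n)\le\theta|\mathcal F|/(2n).
\]
Drop one frame from each such pair, and let $t$ be the number left. Then
\[
\mathbb E\,t\ge\theta c_in/8>\beta_in\ge\mathbb E|Z|.
\]
Some outcome therefore has $t>|Z|$.
\end{proof}

\subsection{Data with a dominant line}\label{sec:line}

We turn to Proposition \ref{prop:line}. Choose affine coordinates $(s,z)$ in which $H$ is the line $z=0$. Let $t_1<\dots<t_M$ be the data points on $H$, and let $Q=Y\setminus H$.

\subsubsection{The freedom left after fitting the line}

For $1<i<M$, let $d_i$ be the change of slope at $t_i$ of the polygonal interpolant of $v$. Put $d_1=d_M=0$. On $Y\cap H$, the function $v$ is $\sum_id_i[s-t_i]_+$ plus an affine function, and this property determines $d_2,\dots,d_{M-1}$. For $\lambda,\lambda'\ge0$,
\begin{equation}\label{eq:merge}
\relu{\lambda(s-t_i)+\lambda'(s-t_{i+1})}=\lambda[s-t_i]_++\lambda'[s-t_{i+1}]_+\qquad\text{on }Y\cap H.
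\end{equation}
So a breakpoint contributes to at most two consecutive $d_i$, with the same sign. Let $I^\pm=\{i:\pm d_i>0\}$. By hypothesis, $I^+$ and $I^-$ can be covered separately by pairs $\{i,i+1\}$, using at most $k$ pairs in total.

We want to use nearly all $k$ nodes. For $0\le j<M$, cover $I^+\cup\{1,\dots,j\}$ and $I^-\cup\{2,\dots,j\}$ greedily, always starting a new pair at the least uncovered element. A greedy cover has minimum size, and its pairs are disjoint. No pair occurs in both covers. Indeed, up to $j$ the starting points have opposite parities, and beyond $j$ they lie in the disjoint sets $I^+$ and $I^-$.

The total number of pairs is at most $k$ for $j=0$. It grows by at most two per step, and it equals $M-1$ for $j=M-1$. So for some $j$ it lies between $\min(k,M)-1$ and $k$. Fix this $j$. For each pair $\{i,i+1\}$ in the cover of sign $\sigma$, create the node
\[
\sigma\relu{[\sigma d_i]_+(s-t_i)+[\sigma d_{i+1}]_+(s-t_{i+1})}.
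\]
By \eqref{eq:merge}, these nodes sum to $v$ on $Y\cap H$, up to an affine function.

Call $t_i$ a \emph{link} if $i$ lies in both covers. A link joins a positive node to a negative node. The nodes and links form disjoint paths with alternating signs. The number of links is at least
\begin{equation}\label{eq:links}
2(\min(k,M)-1)-M\ \ge\ |Q|+2\delta N-2 .
\end{equation}
This is where the threshold $N/2$ enters. Two operations leave the sum unchanged on $Y\cap H$:
\begin{enumerate}
\item[(i)] add $\lambda(s-p)$, with $\lambda\ge0$, to the arguments of both nodes of a link $p$;
\item[(ii)] add any multiple of $z$ to the argument of a node.
\end{enumerate}

Fix an even $L\ge12/\delta$. Divide the links, from left to right, into \emph{blocks} of $L$, skipping one link between consecutive blocks. Different blocks have no node in common. We reserve four blocks, and use one link from each.

The first two links supply the missing affine function. Take the positive node of the first link and the negative node of the second, with arguments $u$ and $u'$. Replacing these arguments by $-u$ and $-u'$ changes the sum by $u'-u$. By applying (i) beforehand, we can give $u'-u$ any slope. Together with $w_0$, this makes the sum equal to $v$ on $Y\cap H$.

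At the third link, add $\Lambda z$ to both arguments and a further $\mu z$ to one of them. For large $\Lambda$, the two nodes contribute on $Q$ a fixed function plus $\pm\mu[z]_+$. The fourth link gives any multiple of $[-z]_+$ in the same way.

By \eqref{eq:links} and $|Q|\le N/2$, for large $N$ the number $B$ of remaining blocks satisfies
\begin{equation}\label{eq:budget}
B(L-2)\ge(1+\delta)|Q|+\delta N/2 .
\end{equation}

\subsubsection{A removal game}

Represent $q=(s,z)\in Q$ by the point $(s/z,-1/z)$. This map is injective. The \emph{height} of a point in a direction is its inner product with that direction. The height of $q$ in direction $\pm(1,p)$ is thus $\pm(s-p)/z$. As $p$ runs from the first link of a block to its last, these directions sweep out two opposite \emph{arcs}, one on the $+$ \emph{side} and one on the $-$ side.

For a finite planar set $S$, a \emph{tie} is a direction in which two points of $S$ have equal height and fewer than $L$ points are strictly higher. An arc with no tie is \emph{stable}. By continuity, the $L$ highest points and their strict order are constant along a stable arc.

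\begin{definition}[Removal game]
Points are removed from a planar set $S$. Each block may be used through one of its two arcs, in one of the following ways.
\begin{itemize}
\item One \emph{block move}: if the arc is stable and $|S|\ge L$, remove the $L-2$ highest points.
\item Up to $L/2$ \emph{single moves}, one for each odd-numbered link of the block, made at any times: if the highest point in the direction of the link is unique, remove it.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:game}
Let $\delta\in(0,1/2)$ and let $L\ge12$ be even. There is $B_0$ such that $B$ blocks can remove all of $S$ whenever
\begin{equation}\label{eq:invariant}
B(L-2)\ge(1+\delta)|S|+B_0 .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:game}. The difficult case is that no arc is stable. Since there are two sides, some stretch of the boundary of $S$ then carries less than one point per two links. There, single moves remove points faster than they use up directions. They open a gap in which block moves become possible again.

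\subsubsection{From the game to a network}

\begin{proof}[Proof of Proposition \ref{prop:line}]
By \eqref{eq:budget} and Lemma \ref{lem:game}, some sequence of moves removes $Q$. It assigns a side $\pm$ to each used block. Give the other blocks the side $+$. For a node with argument $w$,
\[
[w]_+=|z|\,\relu{\pm w/z}+w\cdot\one[\pm z<0]\qquad\text{on }Q.
\]
Sum this identity, with signs, over the nodes of a block. Operation (i) cancels from the second term, and operation (ii) changes that term by a multiple of $[z]_+$ or $[-z]_+$. The reserved links can absorb these multiples.

It is therefore enough to make the sum of the \emph{normalized nodes} $\sigma[\pm w/z]_+$ equal an arbitrary function on $Q$. Write $h_p=\pm(s-p)/z$ for the height. On normalized nodes, (i) adds $\lambda h_p$ to both arguments, and (ii) adds any constant to one argument. Unused nodes are switched off by a very negative constant.

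We claim that the nodes of a move can produce any values on the points it removes, while vanishing on the points that remain. Different moves use different nodes. So treating the moves in reverse order then completes the proof.

\emph{Single move.}
Choose $c$ so that the highest point is the only one with $h_p>c$. Add $\Lambda(h_p-c)$ to both nodes of the link, and a constant $\mu$ to one of them. For large $\Lambda$ both vanish at the remaining points. At the removed point the terms in $\Lambda$ cancel, and $\mu$ sets the value.

\emph{Block move.}
The links of the block and their nodes form alternating paths. Arrange these paths into at most two \emph{chains}, so that each path begins with the sign with which the previous one ends. To do so, put the paths with two positive ends in one chain and those with two negative ends in the other. Then append the remaining paths, reversing them as needed.

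Consider a chain with links $p_1,\dots,p_m$. Its nodes form groups $0,\dots,m$ of alternating signs, and $p_i$ joins group $i-1$ to group $i$. A group is one node, except where two paths meet. There it is two nodes of the same sign.

Let $q_1,\dots,q_m$ be the $m$ highest points, in increasing order of height. Put $G_i=h_{p_i}-h_{p_i}(q_i)$. By stability, $G_i$ is positive on $q_{i+1},\dots,q_m$, zero at $q_i$, and negative at all other current points. For a small $c>0$, add $\Lambda$ times the following functions to the arguments:
\[
\begin{array}{ll}
\text{group }0: & G_1,\\
\text{group }i,\ 0<i<m: & G_i+G_{i+1}\ \text{ (one node)},\quad\text{or}\quad G_i-c\ \text{ and }\ G_{i+1}+c\ \text{ (two nodes)},\\
\text{group }m: & G_m-c.
\end{array}
\]
These changes are combinations of (i) and (ii). Also add to group $0$ a constant that switches it off at $q_1$. For $0<i<m$, add a constant $\mu_i$ to one node of group $i$.

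For large $\Lambda$, group $i$ is active exactly on $q_{i+1},\dots,q_m$. At $q_j$ with $j\ge2$, the terms in $\Lambda$ telescope to $\pm\Lambda G_j(q_j)=0$. What remains is a fixed number plus $\pm\mu_1\pm\dots\pm\mu_{j-1}$. So the chain produces any values on the $m-1$ highest points, and zero on the rest.

Apply the second chain to the points left by the first. Together the chains have $L$ links, so they control at least the $L-2$ highest points. This proves the claim.
\end{proof}

\section{Training is NP-hard below $N/2$}\label{sec:hard}

We reduce from Set Splitting, which is NP-complete \cite{GJ}. An instance is a family of $m$ triples in $\{1,\dots,n\}$, and the question is whether some two-colouring leaves no triple monochromatic. This problem has been used for networks since \cite{BR}, and collinear data are used to force breakpoints in \cite{BHJMW,FH}. What we need in addition is that each extra node costs only two data points.

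\begin{proof}[Proof of Theorem \ref{thm:hard}]
Choose $N$ of polynomial size with $N^\delta\ge4n+m+2$, and let $k=k(N)$. Put $\tau_j=j/(4k)$ and
\[
g(t)=1+[-t-1]_++[-2t-4]_++\sum_{j=1}^{k-2}[t-\tau_j]_+ .
\]
This convex function has $k+1$ pieces. Use the following data points $(t,z)\in\R\times\R^n$.
\begin{enumerate}
\item[(a)] Two points $(t,0)$ in the interior of each piece of $g$, one of them the origin, with labels $g(t)$.
\item[(b)] The points $(0,\pm e_i/4)$, with label $1$.
\item[(c)] The points $(-3,e_i)$ with label $9$, and $(-3,-e_i)$ with label $3$.
\item[(d)] For each triple $T$, the point $(-3,-\sum_{i\in T}e_i)$, with label $1$.
\end{enumerate}
There are $2k+2+4n+m\le N$ points. Add further points $(t,0)$ with labels $g(t)$ to reach $N$. All numbers can be taken polynomially bounded, with a common polynomially bounded denominator. The labels are positive, so the output ReLU has no effect.

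Given a valid colouring, let $(u_i,v_i)$ be $(4,0)$ or $(0,4)$ according to the colour of $i$. Then
\[
1+[-t-1+u\cdot z]_++[-2t-4+v\cdot z]_++\sum_{j=1}^{k-2}[t-\tau_j]_+
\]
fits the data.

Conversely, suppose that a $k$-node sum $f$ fits the data. No three of the points $(t,g(t))$ in (a) are collinear. Each of the at most $k+1$ pieces of $f(t,0)$ must therefore contain exactly two of them, and so $f(t,0)=g(t)$ for all $t$. Thus every node has a positive coefficient and accounts for exactly one breakpoint.

Using $[a]_+=a+[-a]_+$, write $f=\ell+\sum_j[a_j]_+$, where $\ell$ is affine and every $a_j$ is negative at the origin. Then $\ell(t,0)=1$, and the $a_j$ have the forms
\[
-t-1+u\cdot z,\qquad -2t-4+v\cdot z,\qquad t-\tau_j+b_j\cdot z .
\]
Add the equations for two opposite points in (b). This shows that all nodes vanish at both points. Hence $\ell\equiv1$ and $\|b_j\|_\infty\le4\tau_j\le1$. The last $k-2$ nodes therefore vanish at the points in (c) and (d). Now (c) reads
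\[
[2+u_i]_++[2+v_i]_+=8,\qquad [2-u_i]_++[2-v_i]_+=2 .
\]
If $u_i\ge v_i$, the first equation gives $u_i\ge2$. The second then gives $v_i=0$, and so $u_i=4$. By symmetry, $(u_i,v_i)$ is $(4,0)$ or $(0,4)$. Finally, (d) says that both possibilities occur in every triple.
\end{proof}

\section{Discussion}

Exact training changes from NP-hard to polynomial at one node per two data points. Theorem \ref{thm:structure} also applies when no exact fit exists. For nonnegative labels and $k\ge(1/2+\eps)N$, every point off the most populated line can be fitted at no cost. Loss minimization thus reduces to a problem on that line. We do not solve that one-dimensional regression problem here.

Three other limitations remain. The window between $N/2-N^\delta$ and $(1/2+\eps)N$ is not covered. The constants in the algorithm depend very badly on $\eps$, and its weights can be exponentially large. Finally, our reduction uses more than two label values, so the threshold for labels in $\{0,1\}$ may be lower than $N/2$.

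\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:cut}}\label{app:cut}

The cutting lemma \cite{CF} says that for $m$ lines and $1<r<m$, the plane can be divided into at most $Cr^2$ possibly unbounded triangles, each with interior met by at most $m/r$ lines. Here $C\ge1$ is an absolute constant. Apply it to the lines that meet the given set. We get at most $C(n/W)^2$ triangles, each with interior met by at most $W$ lines.

A vertex in the relative interior of a side lies on a line that crosses that side. So the boundaries of the triangles contain at most $3(W+1)C(n/W)^2\le\gamma n^2/3$ vertices.

Put $\gamma'=\gamma/(3C)$ and intersect the open triangles with the given set. The pieces with fewer than $\gamma'W^2$ vertices contain at most $\gamma n^2/3$ vertices in total. Every piece contains at most $W^2$ vertices. Hence at least $\gamma(n/W)^2/3$ pieces are as required. \qed

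\subsection{Proof of Lemma \ref{lem:grid}}\label{app:grid}

For each vertex in the set, choose one pair of lines through it. This gives a graph on at most $W$ lines with at least $\gamma W^2$ edges. By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}, for large $W$ such a graph contains any fixed complete bipartite graph. Take one with parts $A_0,B_0$ of sizes $t=p^{p+1}$ and $pt^t$. Its edges represent distinct vertices, so no third line of $A_0\cup B_0$ passes through any of them.

Each line of $A_0$ is cut by the others into at most $t$ intervals. So there is a set $B\subseteq B_0$ of $p$ lines that all meet each line of $A_0$ in the same interval. In the same way, there is a set $A\subseteq A_0$ of $p$ lines that all meet each line of $B$ in the same one of the intervals cut out by $B$.

Thus the side of $a'\in A$ on which $a\cap b$ lies does not depend on $b\in B$. It follows that the lines of $A$ appear in the same order along every line of $B$, and symmetrically. Consider the quadrilateral formed by the two extreme lines of each family. Each side has the other two corners strictly on one side of it, so the quadrilateral is convex. The lines of each family join two opposite sides in the same order. Hence $A$ and $B$ form a grid. \qed

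\subsection{Proof of Lemma \ref{lem:colour}}\label{app:colour}

Call the two families horizontal and vertical. Call a family \emph{closed} if, for some set of colours, it consists of all lines of those colours that meet the frame.

\emph{Claim.} Inside the frame of a grid with $m$ horizontals and $3m(2m^4+1)$ verticals, there is a grid with a closed family of at least $m$ horizontals and with at least $m$ consecutive old verticals.

Divide the verticals into three consecutive thirds. Let $\mathcal L$ be the set of lines that meet the frame of the middle third and have the colour of some horizontal. A line of $\mathcal L$ equals that horizontal or avoids it inside the frame. So it cannot join the top side to the bottom side, and it must reach the left or the right side. It therefore crosses, inside the frame, all verticals of the first third or all those of the last.

Suppose that $\mathcal L$ has $2m$ lines of one colour. Then $m$ of them cross the same outer third, and form a grid with it. Any other line of this colour that meets the new frame avoids its top and bottom. Such a line crosses from left to right, and we add it to the horizontals.

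Otherwise $|\mathcal L|<2m^2$, so the lines of $\mathcal L$ have fewer than $2m^4$ intersection points. Divide the middle third into $2m^4+1$ groups of $m$ consecutive verticals. The frame of some group contains none of these points. The lines of $\mathcal L$ that meet this frame are disjoint in it and include its top and bottom. They form a closed family. This proves the claim.

Apply the claim with $m=3L(2L^4+1)$. Then exchange the two families and apply it with $m=L$. The first family stays closed, because we keep consecutive members of it and shrink the frame. Now take the union of the two colour sets, and $L$ consecutive lines from each family. \qed

\subsection{Proof of Lemma \ref{lem:game}}\label{app:game}

We use the usual count for shallow levels of an arrangement (compare \cite{AG}). On one side, the height of each point is an affine function of $p$. For each tie, choose two tied points that witness it, and charge the one whose height has the smaller slope. Its partner is strictly higher for all larger $p$, and different ties have different partners. Therefore
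\begin{equation}\label{eq:charge}
\text{on each side, every point is charged by at most $L$ ties.}
\end{equation}

Let $B$ denote the number of unused blocks. We maintain \eqref{eq:invariant}, so $B\ge B_0/L$ is as large as we wish. If $|S|<L$, fewer than $L^2$ blocks have ties, and we finish with single moves. If an unused block has a stable arc, we make a block move, which preserves \eqref{eq:invariant}. So assume that all $2B$ arcs contain ties. We describe a round of moves after which \eqref{eq:invariant} holds again. Put
\[
C=\lceil20L^2/\delta\rceil,\quad K=\lceil12CL^2/\delta\rceil,\quad J=2KL,\quad U=K^J,\quad g=5(U+1)^2L^2 ,
\]
and $r_0=\lfloor(B-g)/U\rfloor$. We take $B_0$ large in terms of these constants.

\paragraph{Step 1: a polygon}
Number the unused arcs on each side in order. On each side and for each $0\le j\le U$, choose one of the arcs numbered $jr_0+1,\dots,jr_0+g$, independently and uniformly. In it take a tie $\nu_j$ and its charged point $e_j$. We call these the \emph{markers}.

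Fix one marker. At most $L$ points equal $e_j$ or are strictly higher in direction $\nu_j$. By \eqref{eq:charge}, the point of another given marker is among them with probability at most $L^2/g$. By the union bound, we can choose the markers so that their points are distinct and each is highest among them in its own direction.

Let $\Pi$ be the polygon defined by the inequalities $\langle\nu_j,x\rangle\le\langle\nu_j,e_j\rangle$ from both sides. The marker points lie on its boundary, in the cyclic order of their directions. At most $2(U+1)L$ points of $S$ lie outside $\Pi$.

For markers $a<b$ on one side, consider the boundary path from $e_a$ to $e_b$. The \emph{pocket} $P(a,b)$ is the set of points of $S$ in the convex hull of this path, but not on the chord $e_ae_b$. Nested paths have nested pockets. Paths that do not overlap have disjoint pockets, also when they belong to different sides.

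\paragraph{Step 2: a sparse and uniform window}
For $0\le i\le J$, let $\rho_i$ be the minimum of $|P(a,a+K^i)|/(K^ir_0)$ over both sides and all $a$. Nesting, disjointness and \eqref{eq:invariant} give
\[
0\le\rho_0\le\dots\le\rho_J\le\frac{|S|}{2Ur_0}\le\frac{L-1}{2(1+\delta)} .
\]
So $\rho_{i+1}\le\rho_i+1/(4K)$ for some $i$. Put
\[
\rho=\rho_i,\qquad r=K^ir_0,\qquad m=\frac{rL}{2(1+\delta)} .
\]
Take a pocket $P$ that attains $\rho_{i+1}$. Keep every $K^i$-th marker along it, and rename these markers $0,\dots,K$. Write $P_j=P(j-1,j)$. Let \emph{zone} $j$ consist of the arcs strictly between the arcs of markers $j-1$ and $j$. It has between $r-g$ and $r+g$ arcs.

We have $|P|\le K\rho r+r/4$, and $|P_j|\ge\rho r$ for all $j$. Hence
\[
|P_j|\le\rho r+r/4\le m .
\]
Let $E$ consist of the points outside $\Pi$ and the points of $P$ that lie in no $P_j$. Then $|E|\le r/2$. Call the points of $S\cap\Pi$ outside $P$ \emph{deep}.

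Any two directions on one side make an angle less than $\pi$. So, for a direction in zone $j$, height strictly decreases along the boundary from $e_j$ to $e_K$, and from $e_{j-1}$ to $e_0$. Deep points are no higher than the higher of $e_0$ and $e_K$. This gives the following ordering property.

\begin{quote}
(O) In a direction of zone $j$, each of the sequences $P_{j+1},\dots,P_K$ and $P_{j-1},\dots,P_1$ is decreasing: every point of a pocket is strictly higher than every point of the next. All points in at least one of the two sequences are strictly higher than all deep points.
\end{quote}

In zones $L+1,\dots,K-L$, every deep point has at least $L$ marker points strictly above it. The ties in these zones are thus charged to $P\cup E$. By \eqref{eq:charge},
\[
(K-2L)(r-g)\le L(K\rho r+r).
\]
It follows that $\rho\ge1/(2L)$, and so $|P_j|\ge r/(2L)\ge L$ for all $j$.

\paragraph{Step 3: the moves}
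The \emph{centre} consists of the $C$ middle zones. On either side of it, the \emph{wing} is the longest adjacent sequence of zones whose pockets have been emptied. Initially both wings have length zero. As long as possible, make a single move in the centre or a block move in a wing. Stop when a wing has at least $K/3$ zones.

We claim that a move is always available until then. Suppose not. Let the wings have $h$ zones in total, and let $c$ block moves have been made. Each wing is bounded on its outer side by a pocket that is not yet empty, and this pocket is neither $P_1$ nor $P_K$.

Let $A$ be the union of $E$, the pockets of the centre and the wings, and the two bounding pockets. By (O), every point removed in this round lies in $A$. So does every point that is now highest in a direction of the centre. In particular, $P_1$ and $P_K$ are intact.

Each used odd link of the centre has removed a point. At each unused one, the highest point is not unique. These directions are normals of distinct edges of the current convex hull, so they account for at least as many distinct points of $A$ that are still present. Hence
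\[
C(r-g)L/2+c(L-2)\le|A|\le(C+h+2)m+r/2 .
\]
Since $rL/2=(1+\delta)m$, $r\le m$, and $r$ is large, this gives
\[
(\delta C-3)m+c(L-2)\le hm .
\]
Therefore $h\ge20L^2-3$ and $c\le0.6hr$. At least $0.3hr>4L^2r$ blocks in the wings are unused.

Now fix a wing. In each of the two orders in (O), collect the remaining points pocket by pocket, until at least $L$ have been collected. This is possible because $P_1$ and $P_K$ are intact. The points collected do not depend on the zone within the wing. Together with $E$ they number at most $2(m+L)+r/2\le2rL$. By (O), in every direction of this wing, each other point has at least $L$ points strictly above it. So by \eqref{eq:charge}, the wing has at most $2L^2r$ arcs with ties. One of the unused blocks in the two wings is therefore stable. This contradiction proves the claim.

\paragraph{Step 4: the cost}
Suppose that the round removes $t$ points and makes $c$ block moves. Then $t\ge c(L-2)$. Also $t\ge Kr/(6L)$, since at least $K/3$ pockets were emptied. Counting the whole centre as used, the round takes at most $2Cr+c$ blocks. By the choice of $K$,
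\[
(2Cr+c)(L-2)\le\delta t+t .
\]
So \eqref{eq:invariant} is preserved. \qed

\subsection{Proof of Lemma \ref{lem:zero}}\label{app:zero}

Call a point with a positive label an \emph{anchor}. If there is none, take $f=0$. For a feasible $f$, let $s_a$ be its left derivative at the anchor $a$. For consecutive anchors $a<b$, we bound from below the number of breakpoints in $[a,b)$.

Suppose that no data point lies between them, and let $\mu$ be the slope of their chord. The bound is $0$ if $s_a=s_b=\mu$. It is $2$ if $(s_a-\mu)(s_b-\mu)>0$, and $1$ otherwise.

Suppose that points with label zero lie between them. Let $\mu^-<0$ be the slope from the labelled point at $a$ to the first of these points, taken at height zero. Let $\mu^+>0$ be the slope from the last of them to the labelled point at $b$. The derivative of $f$ must take a value at most $\mu^-$, and later a value at least $\mu^+$. So the bound is
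\[
1+\one[s_a>\mu^-]+\one[s_b<\mu^+].
\]
Similarly, zero labels before the first anchor $b$ cost $\one[s_b<\mu^+]$. Zero labels after the last anchor $a$ cost $\one[s_a>\mu^-]$.

For any prescribed slopes, some feasible function has at most the sum of these bounds as its number of breakpoints. In the first case use the chord, unless $s_a$ and $s_b$ lie strictly on opposite sides of $\mu$. Then use the two lines with these slopes, which meet between the anchors. In the second case use the maximum of the lines through the anchors with slopes $\min(s_a,\mu^-)$ and $\max(s_b,\mu^+)$. Use one such line at each end where there are zero labels.

Each $s_a$ is compared with at most two numbers, so five representative values suffice. Every term involves at most two consecutive anchors. A shortest path computation therefore minimizes the sum. \qed

\subsection{Running time}\label{app:time}

To project to the plane, first choose a linear function $\varphi$ that is nonzero on all differences of data points. Then choose a linear function $\psi$ that is nonzero on
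\[
\varphi(x'-x)\,(x''-x)-\varphi(x''-x)\,(x'-x)
\]
for every non-collinear triple $x,x',x''$. Each choice must avoid at most $N^3$ nonzero vectors. So the coefficient vector $(1,\tau,\dots,\tau^{d-1})$ works for some positive integer $\tau\le dN^3$. The map $(\varphi,\psi)$ has the required properties.

In Proposition \ref{prop:spread}, the set $Z$ and the grids involve a number of lines bounded in terms of $\delta$. They can be found by exhaustive search. Randomness was used only to prove that they exist. In Lemma \ref{lem:game}, there are only $g^{2U+2}$ choices of marker arcs to try. All other steps of the game are comparisons and counts, and there are at most $N$ moves.

The weights are built in $O(N)$ correction steps. Each step solves a linear system whose right-hand side consists of the current residuals. Its coefficients depend only on the input and have polynomial bit length. The step then chooses an integer $\Lambda$, which need only exceed one plus the largest residual by a factor exponential in the input length. Thus each step multiplies the common denominator, and a bound on the magnitudes, by numbers of polynomial bit length. All weights therefore have polynomial bit length. \qed

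\end{document}
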